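\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
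\newcommand{\mix}[1]{\|#1\|_{\mathrm{mix}}}

\begin{document}

\title{\bfseries The Optimal Recovery Threshold of Nonconvex Splitting Methods\\ for Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much nonconvex regularization can gain in robust principal component analysis when the problem is solved by a splitting method, such as a linearized ADMM. The data are the sum of an orthogonally invariant $n\times n$ matrix of rank about $\varrho n$ and independent symmetric errors of density $s$, both generated from Gaussian variables by Lipschitz functions. We consider all algorithms that apply a number, independent of $n$, of odd Lipschitz maps to entries and to singular values. Their smallest asymptotic mean squared error is given by the largest fixed point of a scalar map, built from the Fisher information of the errors and the free Fisher information of the spectrum. If this error is zero and $s<(1-\varrho)^2$, then one such algorithm, tuned to the two distributions and followed by a single convex linearization of a difference-of-convex penalty, recovers both components exactly with high probability. For Gaussian errors that spare only a small fraction $\varepsilon$ of the entries, and Gaussian factors that are not too weak, the threshold rank has order $\varepsilon^{4/3}n$. Principal component pursuit, with or without subtraction of the spectral norm, fails for every weight already at ranks of order $\varepsilon^2n$.
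\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 65K05, 62H25, 60B20.

\section{Introduction}

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $\langle X,Y\rangle_F=\tr X^\top Y$. A \emph{Gaussian matrix} has independent standard normal entries, and $z$ is a standard normal variable. \emph{With high probability} means with probability tending to one as $n\to\infty$. Scalar functions act on matrices in two ways. The matrix $\psi(X_1,\dots,X_k)$ is computed entry by entry. For an odd function $f$ and a singular value decomposition $X=U\operatorname{diag}(\sigma_i)V^\top$, we put
\[
f[X]=\sqrt n\,U\operatorname{diag}\big(f(\sigma_i/\sqrt n)\big)V^\top .
\]
Both operations inherit the Lipschitz constant of the scalar function, in the Frobenius norm. Finally, $\clip_t(x)=\max\{-t,\min\{x,t\}\}$.

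Robust principal component analysis (RPCA) seeks a low-rank matrix $L_0$ and a sparse matrix $S_0$ from their sum $M$. The standard convex model is principal component pursuit (PCP) \cite{CLMW,CSPW},
\begin{equation}\label{eq:pcp}
\min_{L,S}\ \|L\|_*+\tau\|S\|_1\quad\text{s.t.}\quad L+S=M .
\end{equation}
Pham, Dao, Eberhard and Sultanova \cite{PDES} developed a Bregman proximal linearized ADMM for objectives with a difference-of-convex (DC) term, and used it on a modification of \eqref{eq:pcp}. The noiseless form of their model is
\begin{equation}\label{eq:dc}
\min_{L,S}\ \|L\|_*+\tau\big(\|S\|_1-\|S\|\big)\quad\text{s.t.}\quad L+S=M .
\end{equation}
In their experiments, where the rank reaches a fifth of the dimension, the modification improves the accuracy, but only slightly. Their theory concerns convergence of the iterates and does not say which matrices are recovered. This leaves open the question that motivates such models: \emph{how much can be gained by the best choice of nonconvex regularizers and of the splitting scheme?} We answer it for the following data and algorithms.

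\begin{assumption}[Standing assumptions]\label{a:model}
Let $r/n\to\varrho\in(0,1)$. Let $A,B\in\R^{n\times r}$ and $g\in\R^{n\times n}$ be independent Gaussian matrices, and
\[
L_0=h\big[AB^\top/\sqrt n\big],\qquad S_0=\varsigma(g),\qquad M=L_0+S_0 .
\]
The functions $h$ and $\varsigma$ are odd, Lipschitz and independent of $n$. Moreover, $h>0$ on $(0,\infty)$, $\varsigma$ is nondecreasing, and $s:=\mathbb P(\varsigma(z)\ne0)\in(0,1)$.
\end{assumption}

\begin{definition}\label{d:split}
A \emph{splitting algorithm} starts from a list that contains $M$ and finitely many independent Gaussian matrices. Each step appends either $\psi(X_1,\dots,X_j)+E$ or $f[X_1]+E$. Here the $X_i$ belong to the list, $\psi$ and $f$ are Lipschitz, $\psi(-x)=-\psi(x)$, $f$ is odd, and $E$ is any random matrix with $\E\|E\|_F^2=o(n^2)$. The functions and the number of steps do not depend on $n$. The output $\widehat L$ is the last matrix in the list.
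\end{definition}

Our results are as follows.
\begin{enumerate}
\item The infimum of $\lim n^{-2}\E\|\widehat L-L_0\|_F^2$ over all splitting algorithms is an explicit number $m_*$, defined in \eqref{eq:fixed} (Theorem~\ref{t:optimal}).
\item If $m_*=0$ and $s<(1-\varrho)^2$, then a splitting algorithm followed by one linearized DC step returns $(L_0,S_0)$ exactly, with high probability (Theorem~\ref{t:exact}). The inequality says that there are fewer unknown parameters than observations.
\item A scalar condition on the errors gives $m_*=0$ for every $h$ (Corollary~\ref{c:free}). For standard normal errors of density $1-\varepsilon$ with $\varepsilon\le1/20$, and $h(x)=cx$ with $c\ge1$, the threshold for $\varrho$ lies between $\varepsilon^{4/3}/8$ and $12\varepsilon^{4/3}$. Both \eqref{eq:pcp} and \eqref{eq:dc} fail when $\varrho>\varepsilon^2/(1-\varepsilon)$ (Corollary~\ref{c:dense}).
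\end{enumerate}
The optimal algorithm uses the laws of the errors and of the spectrum. The lower bound does not cover methods whose number of steps grows with $n$.

At a constant error density, the guarantees for PCP in \cite{CLMW,Ganesh} require $r=O(n/\log^2n)$. Those for nonconvex methods in \cite{Netrapalli,CFMY} require the density to decrease as the rank grows. Sharp thresholds for convex demixing are proved in \cite{MT,ALMT} for a model in which one component is randomly rotated in $\R^{n^2}$. At linear rank, Bayesian thresholds for RPCA were studied by the replica method in \cite{Kabashima}. The closest algorithm is the turbo message passing of \cite{HMY} for compressive RPCA, which comes with a state evolution and a sufficient condition for convergence. To our knowledge, neither a matching lower bound nor exact recovery up to such a bound has been proved for RPCA.

Several ideas come from elsewhere. Our iteration has the form of orthogonal or vector approximate message passing \cite{MaPing,RSF}, with the spectral denoiser of \cite{Bun,Troiani}. Optimality of message passing among first-order methods was proved for other models in \cite{CMW,DLM}. We use the graph matrices of \cite{AMP}. Their entrywise Gaussian behavior appears in \cite{JP}, and their connection with free independence in \cite{PX}. That one linearization of a folded concave penalty can finish an estimator is known in sparse regression \cite{FXZ}. Here the difficulty is that the state evolution controls errors only on average, while exact recovery can fail on a single row. Lemmas~\ref{l:mix} and~\ref{l:nsp} close this gap.

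\begin{example}[Linearized ADMM]
Regularize with $n\sum_iR_1(\sigma_i(L)/\sqrt n)+\sum_{ij}R_2(S_{ij})$. Let each $R_k$ be the difference of two even convex functions, the second having a Lipschitz derivative. With quadratic Bregman kernels and fixed parameters, any fixed number of iterations of the method of \cite{PDES} is a splitting algorithm. The same holds for \eqref{eq:dc} with $\tau$ of order $n^{-1/2}$ and the objective multiplied by $\sqrt n$. Indeed, a subgradient of the spectral norm has Frobenius norm at most one and can be absorbed in $E$. Reweighting, momentum and iteration-dependent regularizers are also allowed, as long as the maps stay odd and Lipschitz.
\end{example}

\begin{example}[Data]
The choice $h(x)=cx$ gives Gaussian factors, $L_0=cAB^\top/\sqrt n$. A function $h$ that is constant outside a small neighborhood of zero gives equal nonzero singular values, with high probability. Errors with law $(1-s)\delta_0+sN(0,1)$ are admissible, since their monotone transport from $N(0,1)$ is Lipschitz. The constant $c$ is arbitrary but fixed, so the unnormalized product $AB^\top$ used in the experiments of \cite{PDES} is not covered.
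\end{example}

Section~\ref{s:prelim} collects the tools. Section~\ref{s:main} presents the algorithm and proves the two theorems. Section~\ref{s:explicit} derives explicit thresholds, and Section~\ref{s:conclusion} concludes. The appendix contains the moment calculations.

\section{Preliminaries}\label{s:prelim}

The Gaussian width of a bounded set of matrices is $w(\KK)=\E\sup_{\Delta\in\KK}\langle G,\Delta\rangle_F$, where $G$ is Gaussian. For $n\times n$ matrices we use the norms
\[
\mix X=\inf_{X=X'+X''}\big(\|X'\|/\sqrt n+\|X''\|_\infty\big),\qquad N_0(\Delta)=\sqrt n\|\Delta\|_*+\|\Delta\|_1 .
\]
They satisfy $|\langle X,\Delta\rangle_F|\le\mix X\,N_0(\Delta)$.

\begin{lemma}[Lipschitz images of Gaussian vectors]\label{l:gauss}
Let $X=F(\omega)$, where $\omega$ is a standard Gaussian vector and $F$ is $K$-Lipschitz for the Frobenius norm.
\begin{enumerate}
\item\label{l:gauss1} Let $T$ be $\Lambda$-Lipschitz on a bounded set $\KK$, and $D=\sup_{\Delta\in\KK}\langle\E X-X,T(\Delta)\rangle_F$. Then $\E D\le2K\Lambda w(\KK)$ and $\operatorname{Var}D\le K^2\sup_{\KK}\|T(\Delta)\|_F^2$.
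\item\label{l:gauss2} Consider a sequence of such $n\times n$ matrices, with $K$ fixed and $\E X_{ij}^2\le\kappa^2\le1$ for all $i,j$, where $\kappa>0$. Then $\limsup_n\E\mix X\le C(1+K)\kappa^{1/4}$ for an absolute constant $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Maurey--Pisier inequality \cite{Pisier} states that $\E\Theta(X-\E X)\le\E\Theta(\frac\pi2F'(\omega)\omega')$ for convex $\Theta$, where $\omega'$ is an independent copy of $\omega$. Given $\omega$, the matrix $F'(\omega)\omega'$ is centered normal with covariance at most $K^2I$. By Jensen's inequality it may be replaced by $KG$ inside a convex function.

\ref{l:gauss1}: This gives $\E D\le\frac\pi2Kw(T(\KK))$, and $w(T(\KK))\le\Lambda w(\KK)$ by the Sudakov--Fernique inequality. The variance bound is the Gaussian Poincar\'e inequality.

\ref{l:gauss2}: Let $t=\sqrt\kappa$. Choose a $C^1$ function $\varphi$ that vanishes on $[-t,t]$, with $|\varphi'|\le1$ and $|x-\varphi(x)|\le2t$. Then $\|X-\varphi(X)+\E\varphi(X)\|_\infty\le2t+\kappa$. The two facts above, applied to $\varphi\circ F$, give
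\[
\E\|\varphi(X)-\E\varphi(X)\|\le\tfrac\pi2K\,\E\|\varphi'(X)\circ G\| ,
\]
where $\circ$ is the entrywise product and $G$ is independent of $X$. Lata\l a's theorem \cite{Latala} bounds the expected norm of a matrix with independent centered normal entries of variances $v_{ij}$ by
\[
C\Big(\max_i\big(\textstyle\sum_jv_{ij}\big)^{1/2}+\max_j\big(\sum_iv_{ij}\big)^{1/2}+\big(\sum_{ij}v_{ij}^2\big)^{1/4}\Big).
\]
Let $R$ be the largest Euclidean norm of a row or column of $X$. Each row and column of $\varphi'(X)$ has at most $\min\{n,R^2/t^2\}$ nonzero entries. Hence the expectation of $\|\varphi'(X)\circ G\|$ given $X$ is at most $Cn^{1/4}(R/t)^{1/2}$. Gaussian concentration gives $\E R\le\kappa\sqrt n+CK\sqrt{\log n}$, and the claim follows.
\end{proof}

We next describe the limit $n\to\infty$. For a sequence $X=(X_n)$ of random $n\times n$ matrices, put
\[
|X|=\limsup_n\big(n^{-2}\E\|X_n\|_F^2\big)^{1/2},
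\]
and identify sequences at distance zero. Let $P$ and $Q$ project onto the ranges of $A$ and $B$, and let $P^\perp=I-P$ and $Q^\perp=I-Q$. Let $g'$ denote finitely many Gaussian matrices independent of the data, and let $\xi=(g,g')$. A \emph{spectral expression} in some matrices is anything obtained from them by finitely many linear combinations and maps $f[\cdot]$ with $f$ odd and Lipschitz.

\begin{proposition}[The limit space]\label{p:space}
There is a Hilbert space $\HH=\HH_E\oplus\HH_S$ of sequences, with inner product $\langle X,Y\rangle=\lim n^{-2}\E\langle X_n,Y_n\rangle_F$, that has the following properties.
\begin{enumerate}
\item\label{p:entry} $\HH$ is isometric to the space of odd square-integrable functions of a standard normal vector $\xi_0$ and an independent standard normal sequence $\gamma$. The isometry takes the matrices in $\xi$ to the coordinates of $\xi_0$, and takes $\HH_S$ to the closed linear span of $\gamma$. It turns each odd Lipschitz entrywise map into composition.
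\item\label{p:spec} $\HH$ contains $C_0=AB^\top/\sqrt n$ and is closed under spectral expressions. Let $X_1,\dots,X_k\in\HH_E$. Inner products between spectral expressions in $C_0,X_1,\dots,X_k$ do not change if the $X_i$ are replaced by linear combinations, with the same Gram matrix, of Gaussian matrices independent of $A$ and $B$.
\item\label{p:proj} The map $X\mapsto P^\perp XQ^\perp$ is an orthogonal projection on $\HH$, and $|P^\perp XQ^\perp|=(1-\varrho)|X|$ for $X\in\HH_E$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{s:app}. Informally, elements of $\HH_E$ look like Gaussian noise to spectral maps, and elements of $\HH_S$ look like Gaussian noise to entrywise maps. We write $X=X_E+X_S$ for the decomposition. By \ref{p:entry} and \ref{p:spec}, $S_0\in\HH_E$ and $L_0\in\HH_S$.

We now define the threshold. Let $x$ have the law of an entry of $S_0$ and be independent of $z$. Let $I(b)$ be the Fisher information of $x+\sqrt b\,z$. Let $\mu$ be the limit of the symmetrized singular value distribution of $L_0/\sqrt n$. It is compactly supported and has mass $1-\varrho$ at zero. For $Y=L_0+\sqrt a\,G$, with $G$ an independent Gaussian matrix, the corresponding limit $\mu_a$ is the free convolution of $\mu$ with the semicircle law of variance $a$ \cite{HL}. It has a continuous density $p_a$ \cite{Biane}, and its free Fisher information is $\Phi(a)=\frac{4\pi^2}3\int p_a^3$. Put
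\begin{equation}\label{eq:F}
F_S(b)=\frac1{I(b)}-b,\qquad F_L(a)=\frac1{\Phi(a)}-a\qquad(a,b>0).
\end{equation}
We write $a:b=ab/(a+b)$, with $0:0=0$. Note that $a:b=\min_t\{t^2a+(1-t)^2b\}$.

\begin{lemma}[The two denoising problems]\label{l:fisher}
Let
\[
m_S(b)=\inf_\psi\E\big(x-\psi(x+\sqrt b\,z)\big)^2,\qquad m_L(a)=\inf_f\big|L_0-f[L_0+\sqrt a\,G]\big|^2,
\]
the infima being over odd Lipschitz functions.
\begin{enumerate}
\item\label{l:fisher1} $m_S(b)=b:F_S(b)$ is the minimum mean squared error for estimating $x$ from $x+\sqrt b\,z$, and $m_L(a)=a:F_L(a)$.
\item\label{l:fisher2} Every spectral expression $\Psi$ in $Y=L_0+\sqrt a\,G$ and further independent Gaussian matrices satisfies $|L_0-\Psi|^2\ge m_L(a)$.
\item\label{l:fisher3} $F_S$ and $F_L$ are nondecreasing and right-continuous, with $0\le F_S\le|S_0|^2$ and $0\le F_L\le|L_0|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:fisher1}: The posterior mean is odd and is an $L^2$ limit of odd Lipschitz functions. Its error is $b-b^2I(b)=b:F_S(b)$ by Brown's identity. For $m_L$ we may use odd polynomials, since $\mu_a$ has compact support. Write $f(u)=u-aq(u)$. Gaussian integration by parts and the divergence formula for singular value maps \cite{CST} give
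\[
|L_0-f[Y]|^2=a-2a^2\iint\frac{q(u)-q(v)}{u-v}\,d\mu_a(u)\,d\mu_a(v)+a^2\int q^2\,d\mu_a .
\]
The double integral equals $\int q\phi_a\,d\mu_a$, where $\phi_a(u)=2\,\mathrm{p.v.}\!\int(u-v)^{-1}d\mu_a(v)$ is odd and $\int\phi_a^2\,d\mu_a=\Phi(a)$ \cite{Voiculescu}. Minimizing over $q$ gives $a-a^2\Phi(a)=a:F_L(a)$.

\ref{l:fisher2}: Approximating each scalar function by polynomials, we may assume that $\Psi$ is a normalized polynomial in $Y$, the extra Gaussian matrices, and their transposes. Averaging over the extra matrices does not increase the error. By Wick's formula, the average is a combination of matrices $Y(Y^\top Y/n)^j$. Its coefficients are polynomials in $1/n$ and in normalized traces of powers of $Y^\top Y/n$. These traces converge to constants in every $L^p$. So the average is asymptotically an odd polynomial in $Y$.

\ref{l:fisher3}: Stam's inequality \cite{Stam} gives $1/I(b+t)\ge1/I(b)+t$. Its free analogue \cite{Voiculescu} gives $1/\Phi(a+t)\ge1/\Phi(a)+t$. This is monotonicity. As infima of continuous functions, $m_S$ and $m_L$ are upper semicontinuous. So are $F_S$ and $F_L$, which are therefore right-continuous. The upper bounds follow by using linear $\psi$ and $f$.
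\end{proof}

Extend $F_S$ and $F_L$ to zero by their right limits, and define
\begin{equation}\label{eq:fixed}
a_*=\sup\{a\ge0:\ F_S(F_L(a))\ge a\},\qquad b_*=F_L(a_*),\qquad m_*=a_*:b_* .
\end{equation}
By monotonicity, $a_*$ is the largest fixed point of $F_S\circ F_L$. In particular, $F_S(b_*)=a_*$.

\section{Proposed algorithm and recovery analysis}\label{s:main}

Assumption~\ref{a:model} is in force from now on. Let $J$ be the polar factor of $L_0$, so that $P=JJ^\top$ and $Q=J^\top J$. Let $\Omega$ be the support of $S_0$, and let $X_\Gamma$ denote the restriction of a matrix $X$ to a set $\Gamma$ of positions.

\begin{algorithm}[Orthogonalized splitting with a final DC step]\label{alg}\mbox{}
\begin{description}
\item[Step 1.] Choose $k\ge0$, odd Lipschitz functions $f_j$ and $\psi_j$, and $\theta>0$. Set $W_0=0$.
\item[Step 2.] For $j=0,\dots,k$, compute
\[
Y_j=M-W_j,\quad V_j=\frac{f_j[Y_j]-c_jY_j}{1-c_j},\qquad X_j=M-V_j,\quad W_{j+1}=\frac{\psi_j(X_j)-d_jX_j}{1-d_j},
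\]
where $a_j=|S_0-W_j|^2$, $b_j=|L_0-V_j|^2$, and
\[
c_j=a_j^{-1/2}\big\langle f_j[L_0+\sqrt{a_j}\,G],G\big\rangle,\qquad d_j=b_j^{-1/2}\,\E\big[z\,\psi_j(x+\sqrt{b_j}\,z)\big].
\]
Set $\widehat L=(a_kV_k+b_kY_k)/(a_k+b_k)$.
\item[Step 3.] With $\Gamma_1=\clip_1[\widehat L/\theta]$ and $\Gamma_2=\clip_1((M-\widehat L)/\theta)$, solve
\begin{equation}\label{eq:final}
\min_{L,S}\ \sqrt n\|L\|_*-\langle\Gamma_1,L\rangle_F+\|S\|_1-\langle\Gamma_2,S\rangle_F\quad\text{s.t.}\quad L+S=M .
\end{equation}
\end{description}
\end{algorithm}

\begin{remark}[Structure of the algorithm]\mbox{}
\begin{enumerate}
\item Step~2 is a splitting algorithm. The proof below shows that $a_j,b_j,c_j,d_j$ are determined by $\mu$, the law of $x$ and the chosen functions, so they can be computed in advance. We only use functions for which $c_j,d_j\ne1$. If some $a_j$ or $b_j$ is zero, we stop with $\widehat L=Y_j$ or $\widehat L=V_j$, whose error is zero.
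\item The functions $f_j$ will approximate $u\mapsto u-a_j\phi_{a_j}(u)$, and the $\psi_j$ will approximate posterior means.
\item Let $\chi(u)=|u|-\int_0^u\clip_1(v/\theta)\,dv$ be the minimax concave penalty \cite{Zhang}. Problem \eqref{eq:final} is the linearization at $(\widehat L,M-\widehat L)$ of the DC objective $n\sum_i\chi(\sigma_i(L)/\sqrt n)+\sum_{ij}\chi(S_{ij})$. It differs from PCP only by linear terms, so it can be solved by the same ADMM.
\end{enumerate}
\end{remark}

\begin{theorem}[Optimal error]\label{t:optimal}
Suppose that Assumption~\ref{a:model} holds.
\begin{enumerate}
\item\label{t:lower} For every splitting algorithm, $\lim_n n^{-2}\E\|\widehat L-L_0\|_F^2$ exists and is at least $m_*$.
\item\label{t:upper} For every $\epsilon>0$, the parameters in Step~2 of Algorithm~\ref{alg} can be chosen so that this limit is at most $m_*+\epsilon$.
\end{enumerate}
\end{theorem}
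\begin{proof}
\ref{t:lower}: All steps are Lipschitz, so the perturbations $E$ do not affect the class of any iterate. By Proposition~\ref{p:space}, all iterates belong to $\HH$, and the limit exists. We may assume $m_*>0$. Let $g'$ be the Gaussian matrices in the initial list. We construct finite-dimensional spaces $\VV_E\subset\HH_E$ and $\VV_S\subset\HH_S$ such that, after every step:
\begin{enumerate}[(a)]
\item all matrices in the list belong to $\R M+\VV_E+\VV_S$;
\item each element of $\VV_S$ is a spectral expression in $M$ and $\VV_E$, and each element of $\VV_E$ is an odd Lipschitz entrywise function of $M$, $g'$ and $\VV_S$;
\item $a:=\dist(S_0,\VV_E)^2\ge a_*$ and $b:=\dist(L_0,\VV_S)^2\ge b_*$.
\end{enumerate}
Initially take $\VV_E=\operatorname{span}g'$ and $\VV_S=\{0\}$. Then (c) holds by Lemma~\ref{l:fisher}\ref{l:fisher3}.

Consider a spectral step with result $X$. By (a) and (b), $X$ is a spectral expression in $M$ and $\VV_E$. Let $\zeta$ be the component of $S_0$ orthogonal to $\VV_E$. Then $|\zeta|^2=a$ and $Y:=L_0+\zeta\in M+\VV_E$. By Proposition~\ref{p:space}\ref{p:spec}, $X$ is orthogonal to each element of $\HH_E$ that is orthogonal to $\zeta$ and $\VV_E$. Hence $X_E=c\zeta+v$ for some $c\in\R$ and $v\in\VV_E$. The matrix $X-cY-v$ belongs to $\HH_S$ and is a spectral expression in $M$ and $\VV_E$. We add it to $\VV_S$, which preserves (a) and (b).

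Let $V$ be any element of the enlarged space $\VV_S$. For every $t$, the matrix $(1-t)V+tY$ is a spectral expression in $Y$ and $\VV_E$. Since $\zeta\perp\VV_E$, Proposition~\ref{p:space}\ref{p:spec} and Lemma~\ref{l:fisher}\ref{l:fisher2} give
\[
(1-t)^2|L_0-V|^2+t^2a=|L_0-(1-t)V-tY|^2\ge m_L(a)=a:F_L(a).
\]
Minimizing over $t$ yields $|L_0-V|^2\ge F_L(a)\ge F_L(a_*)=b_*$. Thus (c) is preserved.

Now consider an entrywise step with result $X$. It is an entrywise function of $M$, $g'$ and $\VV_S$. Let $\eta$ be the component of $L_0$ orthogonal to $\VV_S$, so that $|\eta|^2=b$ and $S_0+\eta\in M+\VV_S$. In the representation of Proposition~\ref{p:space}\ref{p:entry}, the objects $S_0$, $\eta$, $g'$ and $\VV_S$ are independent, and $\eta$ is $N(0,b)$. It follows that $X_S=c\eta+v$ with $v\in\VV_S$. We add $X-c(S_0+\eta)-v\in\HH_E$ to $\VV_E$, which preserves (a) and (b). For $W$ in the enlarged space, $(1-t)W+t(S_0+\eta)$ is a function of $S_0+\eta$ and of variables independent of $(S_0,\eta)$. Therefore
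\[
(1-t)^2|S_0-W|^2+t^2b\ge m_S(b)=b:F_S(b)\quad\text{for all }t .
\]
So $|S_0-W|^2\ge F_S(b)\ge F_S(b_*)=a_*$, and the induction is complete.

Finally, write $\widehat L=tM+v_E+v_S$ as in (a). By orthogonality,
\[
|L_0-\widehat L|^2=|(1-t)L_0-v_S|^2+|tS_0+v_E|^2\ge(1-t)^2b+t^2a\ge a:b\ge m_* .
\]

\ref{t:upper}: Suppose that $W_j\in\HH_E$, as is true for $j=0$. Then $Y_j=L_0+\zeta$ with $\zeta=S_0-W_j\in\HH_E$ and $|\zeta|^2=a_j$. By Proposition~\ref{p:space}\ref{p:spec}, the $\HH_E$-component of $f_j[Y_j]$ is $c_j\zeta$. Hence $V_j\in\HH_S$.

Let $X^*$ be the projection of $L_0$ onto the closure of $\{f[Y_j]\}$, where $f$ ranges over odd Lipschitz functions. Put $R=L_0-X^*$ and $m=m_L(a_j)$. Then $|R|^2=\langle R,L_0\rangle=m$. Since $R\perp Y_j$, we also have $\langle R,\zeta\rangle=-m$. Thus the $\HH_E$-component of $X^*$ is $c\zeta$ with $c=m/a_j<1$, and
\[
\Big|L_0-\frac{X^*-cY_j}{1-c}\Big|^2=\frac{|R+c\zeta|^2}{(1-c)^2}=\frac m{1-m/a_j}=F_L(a_j).
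\]
Choosing $f_j[Y_j]$ close to $X^*$ makes $b_j$ as close to $F_L(a_j)$ as we wish. Next, $X_j=S_0+(L_0-V_j)$ with $L_0-V_j\in\HH_S$. The same calculation, using Proposition~\ref{p:space}\ref{p:entry}, shows that $W_{j+1}\in\HH_E$ and that $a_{j+1}$ can be made arbitrarily close to $F_S(b_j)$.

Let $\bar a$ be the infimum of $a_j$ over all $j$ and all choices of functions. One more round and right-continuity give $\bar a\le F_S(F_L(\bar a))$, so $\bar a\le a_*$. For every $\delta>0$ we can therefore arrange $a_k\le a_*+\delta$ and $b_k\le F_L(a_*+\delta)+\delta$. The errors of $V_k$ and $Y_k$ are orthogonal, so $|\widehat L-L_0|^2=a_k:b_k$. Let $\delta\to0$.
\end{proof}

To pass from a small mean squared error to exact recovery we need two more lemmas. Call $X\in\HH$ \emph{regular} if it is represented by functions of $(\xi,A,B)$ that are Lipschitz uniformly in $n$ and commute with permutations of rows and of columns. When we evaluate a norm of a regular element at finite $n$, we use such a representative.

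Replacing $A$ and $B$ by $\clip_3[A]$ and $\clip_3[B]$ changes them only on an event of exponentially small probability. After this replacement $C_0$ is regular. Hence so are $L_0$, $S_0$ and all matrices in Step~2. Outside another such event, the nonzero singular values of $C_0/\sqrt n$ lie in a fixed compact subset of $(0,\infty)$. So $\sqrt nJ=\clip_1[C_0/\theta_0]$ for a fixed small $\theta_0$, and $\sqrt nJ$ is regular too. Using this formula to define $P$ and $Q$ on the exceptional event, we see that $P^\perp\clip_t[Y]Q^\perp$ is regular whenever $Y$ is.

The first lemma uses a truncation scheme in the spirit of \cite{LV}.

\begin{lemma}[Small on average implies small in the mixed norm]\label{l:mix}
If $X$ is regular, then $\E\big(\mix{X_n}-12|X|\big)_+\to0$.
\end{lemma}
\begin{proof}
We claim that one of the two residuals
\[
X-\clip_{|X|}[X],\qquad X-\clip_{|X|}(X)
\]
has norm at most $\frac{11}{12}|X|$. By scaling, let $|X|=1$.

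Suppose first that $|X_E|\ge\frac12$. The limiting singular values of a Gaussian matrix are at most $2\sqrt n$, so Proposition~\ref{p:space}\ref{p:spec} gives $\clip_1[X_E/2]=X_E/2$. Since $\clip_1[\cdot]$ is the projection onto a spectral norm ball,
\[
|X-\clip_1[X]|^2\le|X-X_E/2|^2=1-\tfrac34|X_E|^2\le\tfrac{13}{16}<\big(\tfrac{11}{12}\big)^2.
\]
Suppose instead that $|X_E|<\frac12$. By Proposition~\ref{p:space}\ref{p:entry},
\[
|X-\clip_1(X)|\le|X_E|+\big(\E(|z|-1)_+^2\big)^{1/2}<0.5+0.39<\tfrac{11}{12}.
\]
This proves the claim.

The part removed has mixed norm at most $|X|$. Both residual maps are $1$-Lipschitz, so the residual is regular with the same Lipschitz constant $K$. After $k$ repetitions, $\mix{X_n}\le12|X|+\mix{X_n^{(k)}}$, where $|X^{(k)}|\le(11/12)^k|X|$. All entries of $X^{(k)}_n$ have the same second moment. Apply Lemma~\ref{l:gauss}\ref{l:gauss2}, and let $k\to\infty$ after $n\to\infty$.
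\end{proof}

The second lemma is a null space inequality that holds throughout the range allowed by the parameter count. As in the golfing scheme \cite{Gross}, we keep part of the randomness in reserve.

\begin{lemma}[Null space inequality]\label{l:nsp}
If $s<(1-\varrho)^2$, there is a constant $R$ such that, with high probability, all $\Delta\in\R^{n\times n}$ satisfy
\[
N_0(\Delta)\le R\,N(\Delta),\qquad\text{where}\quad N(\Delta)=\sqrt n\|P^\perp\Delta Q^\perp\|_*+\|\Delta_{\Omega^c}\|_1 .
\]
\end{lemma}
\begin{proof}
The statement involves only two independent uniformly distributed projections and an independent Bernoulli set. We generate them in two stages. Choose $\delta>0$ and $p\in(0,1)$ with
\[
(1-p)(1-\delta)=s,\qquad q:=(1-\varrho-\delta)^2>1-p .
\]
This is possible for small $\delta$. Let $k=\lfloor\delta n\rfloor$. The first stage consists of Gaussian factors of rank $r+k$, with projections $P_1,Q_1$, and the set $\Gamma=\{|g_{ij}|<t_1\}$, where $\mathbb P(|z|<t_1)=p$. The second stage consists of independent Gaussian matrices $G_1,G_2\in\R^{n\times k}$ and $G_3\in\R^{n\times n}$. Let $P^\perp$ project onto the sum of the ranges of $P_1^\perp$ and $G_1$. Define $Q^\perp$ from $Q_1^\perp$ and $G_2$ in the same way. Let $\Omega^c=\Gamma\cup\{(G_3)_{ij}>t_2\}$, where $\mathbb P(z>t_2)=\delta$. This gives the correct joint law, and
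\[
N_1(\Delta):=\sqrt n\|P_1^\perp\Delta Q_1^\perp\|_*+\|\Delta_\Gamma\|_1\le N(\Delta).
\]
For a constant $R$ to be chosen, let $\KK=\{\Delta:N_1(\Delta)\le1,\ N_0(\Delta)\le R\}$. This set depends only on the first stage.

\emph{The width of $\KK$.} We work in the space $\HH$ of the first stage, with one extra Gaussian matrix $g'$. Fix a bounded even Lipschitz function $\omega$ that is positive on $(-t_1,t_1)$ and zero elsewhere. Let $\mathcal Z$ be the linear span of the regular elements
\[
P_1^\perp\clip_t[Y]Q_1^\perp\quad\text{and}\quad\omega(g)\circ\clip_t(Y)\qquad(Y\text{ regular},\ t>0).
\]
We claim that $g'$ lies in the closure of $\mathcal Z$. Let $D$ be its component orthogonal to $\mathcal Z$. Then $D$ is a limit of regular elements. Letting $t\to\infty$ and then $Y\to D$, we find $\Pi_1D=\Pi_2D=0$. Here $\Pi_1X=P_1^\perp XQ_1^\perp$, and $\Pi_2$ is multiplication by the indicator of $|g|<t_1$ in the representation of Proposition~\ref{p:space}\ref{p:entry}. Both are orthogonal projections. By Proposition~\ref{p:space}\ref{p:proj},
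\[
|D_E|^2=\langle D,(I-\Pi_1)D_E\rangle\le\sqrt{1-q}\,|D|\,|D_E| .
\]
Since elements of $\HH_S$ are independent of $g$ in that representation, we likewise have $|D_S|^2\le\sqrt{1-p}\,|D|\,|D_S|$. Thus $|D|^2\le(2-p-q)|D|^2$, and $D=0$ because $p+q>1$.

Consequently, for each $\epsilon>0$ we can write $g'=Z_1+Z_2+E$ with the following properties. The term $E$ is regular and $|E|\le\epsilon$. The term $Z_2$ is supported on $\Gamma$ and $\|Z_2\|_\infty\le C_\epsilon$. The term $Z_1$ satisfies $\|Z_1\|\le C_\epsilon\sqrt n$, and $Z_1=P_1^\perp Z_1Q_1^\perp$ outside an exceptional event of the first stage. Hence $\langle g',\Delta\rangle_F\le C_\epsilon+R\mix E$ on $\KK$. Averaging over $g'$ and using Lemma~\ref{l:mix}, we get
\begin{equation}\label{eq:width}
w(\KK)\le C_\epsilon+12\epsilon R+o_{\mathbb P}(1),
\end{equation}
where $C_\epsilon$ does not depend on $R$.

\emph{The second stage.} Condition on the first stage. Every $\Delta\in\KK$ has $\|\Delta\|_F\le R/\sqrt n$, so the variances in the following uses of Lemma~\ref{l:gauss}\ref{l:gauss1} tend to zero. Below, $C$ depends only on $\delta$, and all estimates are uniform over $\Delta\in\KK$.

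Take a nonzero Lipschitz function $\omega_2$ with $0\le\omega_2\le1_{(t_2,\infty)}$. Apply the lemma to $X=\omega_2(G_3)$, with $T$ the entrywise absolute value. Since $\langle X,T(\Delta)\rangle_F\le\|\Delta_{\Omega^c}\|_1$, we obtain
\[
\E\omega_2(z)\,\|\Delta\|_1\le\|\Delta_{\Omega^c}\|_1+Cw(\KK)+o_{\mathbb P}(1).
\]
Next put $\widetilde G_i=\clip_3[G_i]$ for $i=1,2$. The matrix $X=\widetilde G_1\widetilde G_1^\top/\sqrt n$ is a $6$-Lipschitz function of $G_1$, and $\E X=(\delta+o(1))\sqrt n\,I$. The map $T(\Delta)=(\Delta\Delta^\top)^{1/2}$ is $\sqrt2$-Lipschitz \cite{AY}. Writing $T(\Delta)=\Delta O$ with $\|O\|\le1$, we have
\[
\langle X,T(\Delta)\rangle_F=n^{-1/2}\tr\big(\widetilde G_1^\top\Delta O\widetilde G_1\big)\le3\|\widetilde G_1^\top\Delta\|_* .
\]
With $\Delta'=\widetilde G_1^\top\Delta/\sqrt n$, the lemma therefore gives
\[
\delta\sqrt n\|\Delta\|_*\le3\sqrt n\|\Delta'\|_*+Cw(\KK)+o_{\mathbb P}(1).
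\]
The set of all $\Delta'$ has width at most $3w(\KK)$ and is independent of $G_2$. Applying the same argument on the right gives
\[
\delta\sqrt n\|\Delta'\|_*\le3\|\Delta'\widetilde G_2\|_*+Cw(\KK)+o_{\mathbb P}(1).
\]
Since $\widetilde G_1=P^\perp\widetilde G_1$ and $\widetilde G_2=Q^\perp\widetilde G_2$, we have $\|\Delta'\widetilde G_2\|_*\le9\sqrt n\|P^\perp\Delta Q^\perp\|_*$. Altogether, for a constant $C_1$ depending only on $\delta$,
\begin{equation}\label{eq:fresh}
N_0(\Delta)\le C_1\big(N(\Delta)+w(\KK)\big)+o_{\mathbb P}(1)\qquad(\Delta\in\KK).
\end{equation}

Choose $\epsilon=1/(48C_1)$ and $R=4C_1(1+C_\epsilon)$. If the conclusion fails, then after scaling there is $\Delta$ with $N_0(\Delta)=R$ and $N(\Delta)<1$. It belongs to $\KK$, and \eqref{eq:width} and \eqref{eq:fresh} give $R\le R/2+o_{\mathbb P}(1)$. The probability of this event tends to zero.
\end{proof}

\begin{theorem}[Exact recovery]\label{t:exact}
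Suppose that Assumption~\ref{a:model} holds, that $m_*=0$, and that $s<(1-\varrho)^2$. Then the parameters of Algorithm~\ref{alg} can be chosen independently of $n$ so that, with high probability, $(L_0,S_0)$ is the unique solution of the convex problem \eqref{eq:final}.
\end{theorem}
\begin{proof}
Let $\Sigma=\operatorname{sign}(S_0)$ and $E=(\sqrt nJ-\Gamma_1)-(\Sigma-\Gamma_2)$. By the subgradient inequalities for the two norms, moving from $(L_0,S_0)$ to $(L_0+\Delta,S_0-\Delta)$ increases the objective of \eqref{eq:final} by at least
\[
N(\Delta)+\langle E,\Delta\rangle_F\ge N(\Delta)-\mix E\,N_0(\Delta).
\]
By Lemma~\ref{l:nsp}, it suffices to arrange that $\mix E<1/R$ with high probability.

For small $\theta$ we have $\clip_1[L_0/\theta]=\sqrt nJ$ with high probability, because $h$ is continuous and positive on $(0,\infty)$. On this event $E=E'-E''$, where
\[
E'=\big(\clip_1[L_0/\theta]-\Gamma_1\big)-\big(\clip_1(S_0/\theta)-\Gamma_2\big),\qquad E''=\Sigma-\clip_1(S_0/\theta).
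\]
The entries of $E''$ are independent, identically distributed, symmetric and bounded. Their variance is at most $v_\theta=\mathbb P(0<|x|<\theta)$. Hence $\|E''\|/\sqrt n\le2\sqrt{v_\theta}+o_{\mathbb P}(1)$. Fix $\theta$ so small that $2\sqrt{v_\theta}<1/(3R)$.

The element $E'$ is regular, and $|E'|\le2|\widehat L-L_0|/\theta$. By Lemma~\ref{l:mix}, $\mix{E'}\le24|\widehat L-L_0|/\theta+o_{\mathbb P}(1)$. Since $m_*=0$, Theorem~\ref{t:optimal}\ref{t:upper} lets us make $24|\widehat L-L_0|/\theta<1/(3R)$.
\end{proof}

\section{Explicit thresholds}\label{s:explicit}

For comparison we first record an elementary obstruction to \eqref{eq:pcp} and \eqref{eq:dc}. We do not claim that it is sharp.

\begin{proposition}\label{p:pcp}
If $\varrho s>(1-\varrho)^3(1-s)^2$, then with high probability there is no $\tau>0$ for which $(L_0,S_0)$ is a local minimizer of \eqref{eq:pcp} or of \eqref{eq:dc}.
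\end{proposition}
\begin{proof}
Let $\Sigma=\operatorname{sign}(S_0)$ and $\Delta=-\sqrt nJ+y\Sigma$ with $y>0$. Conditioning on $J$ and using Chebyshev's inequality, we have, up to $o_{\mathbb P}(n^2)$,
\[
\langle\sqrt nJ,\Sigma\rangle_F=0,\qquad\|P^\perp\Sigma Q^\perp\|_F^2=s(1-\varrho)^2n^2,\qquad\|\sqrt nJ_{\Omega^c}\|_F^2=(1-s)\varrho n^2 .
\]
By the Cauchy--Schwarz inequality, the directional derivatives of $\sqrt n\|L\|_*$ and $\|S\|_1$ along $(\Delta,-\Delta)$ are at most
\[
n^2\big(-\varrho+y\sqrt s\,(1-\varrho)^{3/2}+o_{\mathbb P}(1)\big)\quad\text{and}\quad n^2\big(-ys+(1-s)\sqrt\varrho+o_{\mathbb P}(1)\big).
\]
The hypothesis allows a choice of $y$ that makes both leading coefficients negative. Subtracting $\|S\|$ changes the second derivative in this list by at most $\|\Delta\|_F=O(n)$.
\end{proof}

\subsection{A condition that does not involve the spectrum}

The next lemma says that, in this limit, denoising a low-rank matrix never costs more than its parameter count $2\varrho-\varrho^2$ times the noise variance.

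\begin{lemma}\label{l:atom}
For every $a>0$, $a\Phi(a)\ge(1-\varrho)^2$.
\end{lemma}
\begin{proof}
By scaling, let $a=1$, and put $m=1-\varrho=\mu(\{0\})$. We use Biane's description of $\mu_1$ \cite{Biane}. Let
\[
v(u)=\inf\Big\{v\ge0:\int\frac{d\mu(y)}{(u-y)^2+v^2}\le1\Big\},\qquad\omega=u+iv(u).
\]
There is an increasing homeomorphism $\Psi$ of $\R$ with $p_1(\Psi(u))=v(u)/\pi$. On $\{v>0\}$ the function $v$ is analytic, $\Psi(u)=\omega+\int(\omega-y)^{-1}d\mu(y)$, and $\nu(dy)=|\omega-y|^{-2}\mu(dy)$ is a probability measure.

Let $|u|<\sqrt m$. The atom forces $v^2\ge m-u^2>0$. Write $\vartheta=\arg(\omega-y)$, and let $\alpha$ and $\beta$ be the $\nu$-means of $\sin^2\vartheta$ and $\sin\vartheta\cos\vartheta$. Differentiation gives $\Psi'=2(\alpha+i\beta)(1+iv')$. Since $\Psi'$ is real,
\[
\frac{\Psi'}2=\alpha+\frac{\beta^2}\alpha=1-\min_t\int(\cos\vartheta-t\sin\vartheta)^2\,d\nu .
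\]
Take $t=u/v$. The integrand then vanishes at $y=0$, which has $\nu$-mass $m/|\omega|^2$. Elsewhere it is at most $1+t^2=|\omega|^2/v^2$. Hence
\[
\frac{\Psi'}2\ge1-\frac{|\omega|^2-m}{v^2}=\frac{m-u^2}{v^2},\qquad\text{so}\qquad v^3\Psi'\ge2(m-u^2)^{3/2}.
\]
It follows that $\Phi(1)\ge\frac8{3\pi}\int_{-\sqrt m}^{\sqrt m}(m-u^2)^{3/2}du=m^2$.
\end{proof}

\begin{corollary}\label{c:free}
Let $\beta_*=\sup_{b>0}m_S(b)/b=1-\inf_{b>0}bI(b)$. If $\max\{s,\beta_*\}<(1-\varrho)^2$, then $m_*=0$ and the conclusion of Theorem~\ref{t:exact} holds, whatever the function $h$ in Assumption~\ref{a:model}. In particular, this is so for every admissible error law when
\[
2s\log(e/s)<(1-\varrho)^2 .
\]
\end{corollary}
\begin{proof}
Put $q=(1-\varrho)^2$. By \eqref{eq:F} and Lemma~\ref{l:atom}, $F_L(a)\le a(1-q)/q$ and $F_S(b)\le b\beta_*/(1-\beta_*)$. The product of the two slopes is less than one when $\beta_*<q$, so $a_*=0$. Soft thresholding at $t\sqrt b$ gives
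\[
\beta_*\le s(1+t^2)+\E(|z|-t)_+^2\le s(1+t^2)+e^{-t^2/2}.
\]
Take $t^2=2\log(1/s)$.
\end{proof}

Near full rank, say $\varrho=1-\varepsilon$, Algorithm~\ref{alg} thus corrects a density of order $\varepsilon^2/\log(1/\varepsilon)$. By Proposition~\ref{p:pcp}, both \eqref{eq:pcp} and \eqref{eq:dc} fail when $s>\varepsilon^3/\varrho$.

\subsection{Dense Gaussian errors}

When almost all entries are corrupted, the parameter count permits $\varrho$ up to about $(1-s)/2$. The threshold of splitting algorithms has a different exponent.

\begin{corollary}\label{c:dense}
Let the errors have law $\varepsilon\delta_0+(1-\varepsilon)N(0,1)$ with $0<\varepsilon\le1/20$. Let $L_0=cAB^\top/\sqrt n$ with a fixed $c\ge1$.
\begin{enumerate}
\item\label{c:dense1} If $\varrho\le\varepsilon^{4/3}/8$, then $m_*=0$, and Algorithm~\ref{alg} with suitable parameters recovers $(L_0,S_0)$ exactly with high probability.
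\item\label{c:dense2} If $\varrho\ge12\varepsilon^{4/3}$, then $m_*>0$, so no splitting algorithm has vanishing mean squared error.
\item\label{c:dense3} If $\varrho>\varepsilon^2/(1-\varepsilon)$, then with high probability \eqref{eq:pcp} and \eqref{eq:dc} fail for every $\tau>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The variable $y=x+\sqrt b\,z$ has density $p=\varepsilon\varphi_b+(1-\varepsilon)\varphi_{1+b}$, where $\varphi_v$ is the density of $N(0,v)$.

\ref{c:dense1}: For smooth $f$, integration by parts gives $I(b)\ge(\E f'(y))^2/\E f(y)^2$. With $f(y)=y$ we get $bI(b)\ge b/(1+b)$. This is at least $\varepsilon^{4/3}/4$ when $b\ge\varepsilon^{4/3}/3$. For smaller $b$, take $f(y)=ye^{-y^2/(2b)}$. Under $N(0,v)$,
\[
\E f'=(1+v/b)^{-3/2},\qquad\E f^2=v(1+2v/b)^{-3/2}.
\]
Under $p$, therefore, $\E f'\ge2^{-3/2}\varepsilon$ and $\E f^2\le3^{-3/2}\varepsilon b+(b/2)^{3/2}$. Hence
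\[
bI(b)\ge\frac{\varepsilon^2}{2\varepsilon+3\sqrt b}\ge\frac{\varepsilon^{4/3}}4 .
\]
Thus $1-\max\{s,\beta_*\}\ge\varepsilon^{4/3}/4>2\varrho-\varrho^2$, and Corollary~\ref{c:free} applies.

\ref{c:dense2}: Let $b=\varepsilon^{4/3}$ and $v=1+b$. We have $p\ge(1-\varepsilon)\varphi_v$ and $\int(\varphi_b')^2/\varphi_v\le\sqrt v\,b^{-3/2}$. Consequently,
\[
I(b)\le\frac{2\varepsilon^2\sqrt v}{(1-\varepsilon)b^{3/2}}+\frac{2(1-\varepsilon)}v\le5,\qquad\text{so}\qquad F_S(b)\ge\frac15-b>\frac18 .
\]
To bound $m_L(1/8)$ from below, reveal $B$ to the estimator. The rows of $L_0$ are then independent centered normal vectors with covariance $c^2BB^\top/n$. This matrix dominates $B_1B_1^\top/n$, where $B_1$ consists of the first $\min\{r,\lfloor n/4\rfloor\}$ columns of $B$. The nonzero eigenvalues of $B_1B_1^\top/n$ are at least $1/4-o_{\mathbb P}(1)$. In each of the corresponding number of directions, the posterior variance is asymptotically at least $\frac14:\frac18=\frac1{12}$. Therefore
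\[
F_L(1/8)\ge m_L(1/8)\ge\tfrac1{12}\min\{\varrho,\tfrac14\}\ge b .
\]
It follows that $a_*\ge1/8$ and $b_*\ge b$. Now apply Theorem~\ref{t:optimal}\ref{t:lower}.

\ref{c:dense3}: This follows from Proposition~\ref{p:pcp}.
\end{proof}

\section{Conclusion}\label{s:conclusion}

For the square random model of Assumption~\ref{a:model}, one scalar recursion decides what splitting algorithms with a bounded number of Lipschitz steps can achieve in RPCA. When it predicts zero error and $s<(1-\varrho)^2$, one further DC linearization makes the recovery exact. In the two regimes of Section~\ref{s:explicit}, the gain over PCP and over its spectral norm modification is by an unbounded factor. We have not treated rectangular matrices, dense measurement noise or unknown distributions. It also remains open whether any polynomial-time method can have vanishing error when $m_*>0$.

\appendix

\section{Proof of Proposition~\ref{p:space}}\label{s:app}

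Take three disjoint sets of labels: $n$ rows, $n$ columns and $r$ latent labels. A row--latent pair carries the variable $A_{ik}$, a column--latent pair carries $B_{jk}$, and a row--column pair carries the vector $\xi_{ij}$.

A \emph{diagram} $\alpha$ is a finite connected simple graph with vertices of these three types and two distinct terminals, left and right. Each edge joins different types and is decorated by a nonconstant Hermite monomial in the variables of such a pair. If $\alpha$ has $v$ interior vertices, let $Z_\alpha(i,j)$ be $n^{-v/2}$ times the sum of the product of the edge monomials. The sum runs over injective type-preserving labelings that send the terminals to $i$ and $j$. We identify isomorphic diagrams, and $\alpha^\top$ denotes $\alpha$ with its terminals exchanged. Distinct diagrams with the same terminal types give orthogonal entries, and $c_\alpha=\lim\E Z_\alpha(i,j)^2$ is positive.

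We define blocks, chains and strings recursively.
\begin{itemize}
\item A single row--latent or column--latent edge of degree one is a \emph{block}. The transpose of a block is a block.
\item A \emph{chain} consists of one or more blocks glued end to end. A \emph{string} is a chain of at least two blocks from a row to a column.
\item Glue $k\ge0$ strings in parallel, together with at most one direct row--column edge, of degree $l$. Put $l=0$ if that edge is absent. The result is a \emph{block} if $k+l$ is odd and $(k,l)\ne(1,0)$.
\end{itemize}
By induction, every block is a single edge or is $2$-connected. In particular, it stays connected when any one vertex is deleted. The interior of every string is connected.

Let $\HH_E$ be the closed span of the $Z_\alpha$ over row-to-column blocks, and let $\HH_S$ be the closed span over strings. Blocks and strings are distinct diagrams, so these spaces are orthogonal. They are complete by a diagonal argument in $n$. Put $\HH=\HH_E\oplus\HH_S$.

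\begin{lemma}[Entries]\label{l:entries}
Let $\gamma_\beta$, indexed by strings, be independent $N(0,c_\beta)$ variables independent of $\xi_0$. To a row-to-column block or string, associate the Wick product of the $\gamma_\beta$ over its parallel strings, times the monomial of its direct edge evaluated at $\xi_0$. The joint moments of the entries $Z_\alpha(i,j)$ converge to those of the associated variables.
\end{lemma}
\begin{proof}
Expand $\E\prod_tZ_{\alpha_t}(i,j)$. A labeling contributes only if each interior label occurs in at least two factors. Given the normalization, only labelings in which each occurs exactly twice survive in the limit. Such a label has the same incident edges, with the same decorations, in its two factors. Since interiors of strings are connected, whole strings from different factors are matched isomorphically. Each matched pair contributes $c_\beta$, and the direct edges are independent of the rest. The resulting sum over pairings is the moment formula for Wick products.
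\end{proof}

Put $z_w=Z_w/\sqrt n$ for a chain $w$, and $z_\varnothing=I$.

\begin{lemma}[Products]\label{l:products}
Let $w_1,\dots,w_q$ be chains whose terminal types match cyclically. Then $n^{-1}\E\tr(z_{w_1}\cdots z_{w_q})$ converges to a sum over noncrossing pairings of their blocks. Each block must be paired with a copy of its transpose, and no pair may lie within one $w_t$. The weight of a pairing is $\varrho^\ell\prod_{\mathrm{pairs}}c_\alpha$, where $\ell$ counts the latent vertices of the tree obtained by identifying paired blocks.
\end{lemma}
\begin{proof}
List the blocks as $\alpha_1,\dots,\alpha_k$, with junctions $u_0,\dots,u_k=u_0$. Suppose that the blocks have $v$ interior vertices in total. The normalization is $n^{-1-(v+k)/2}$. Consider a labeling with $V$ distinct labels and nonzero expectation. Every labeled edge must occur in at least two blocks.

Call a vertex of $\alpha_l$ \emph{old} if it is the left terminal or its label occurs in an earlier block. Call it \emph{live} if it is the right terminal or its label occurs in a later block. The ends of each edge are both old or both live. So every vertex is old or live, and every path between the terminals meets the set $T_l$ of vertices that are both. Each label except that of $u_0$ fails to be old exactly once, and fails to be live exactly once. Counting the vertices of all blocks gives
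\[
v+2k=2(V-1)+\sum_l|T_l| .
\]
Hence $V\le1+(v+k)/2$, and only labelings with all $|T_l|=1$ survive in the limit.

Consider such a labeling. Since a block has no cut vertex, $T_l$ is a terminal. If it is the left terminal, then by connectivity no other vertex is old, and we say that $\alpha_l$ \emph{opens}. Otherwise no vertex other than the right terminal is live, and $\alpha_l$ \emph{closes}. The first block opens and the last one closes. So some opening block is followed by a closing one, and the label of their junction occurs in no other block.

Rotate the cycle so that these two blocks are $\alpha_1$ and $\alpha_2$. This does not change $V$. The left terminal of $\alpha_2$ is not live, so $\alpha_2$ still closes, and all its labels occur in $\alpha_1$. Let $y$ be the label of its right terminal. Every other label of $\alpha_2$ occurs only in $\alpha_1$ and $\alpha_2$, so it has the same decorated edges in both. As $\alpha_1$ stays connected after deleting $y$, the two blocks are the same labeled graph. The label of $u_0$ therefore occurs in $\alpha_2$, where it is both old and live. So it equals $y$, and $\alpha_2=\alpha_1^\top$.

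Deleting these two blocks preserves equality in the bound on $V$. By induction, the surviving labelings are the injective labelings of the trees of blocks given by noncrossing pairings. Such a labeling is injective on $w_t$ exactly when no pair lies within $w_t$. Counting these labelings gives the stated weights.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:space}]
\ref{p:entry}: The Wick products in Lemma~\ref{l:entries} form an orthogonal basis of the odd square-integrable functions of $(\xi_0,\gamma)$, and strings correspond to the variables $\gamma_\beta$. This defines the isometry, after normalizing the $\gamma_\beta$.

The lemma has two further consequences. The vector formed by $\xi_{ij}$ and finitely many string entries converges in law, with all moments, to a normal vector. Also, each block entry differs by $o(1)$ in $L^2$ from the associated polynomial in this vector. Now apply an odd Lipschitz $\psi$ to finite combinations of diagrams. The result is asymptotically an odd continuous function of that vector, of polynomial growth. Its Hermite truncations approximate it in $|\cdot|$ and belong to $\HH$. The general case follows from the Lipschitz property.

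\ref{p:spec}: The matrix $C_0$ is $Z_w$ for the string with a single latent interior vertex. Write $\equiv$ when two matrices give the same limit inside every closed product of chains. Let $\alpha$ be a block and $w$ a chain. In Lemma~\ref{l:products}, if $\alpha$ is paired with a block of the adjacent chain $w$, that block must be the first one of $w$. Therefore
\[
z_\alpha z_w\equiv\begin{cases}z_{\alpha w}+c'_\alpha z_{w'}&\text{if }w=\alpha^\top w',\\ z_{\alpha w}&\text{otherwise,}\end{cases}
\]
where $c'_\alpha=\varrho c_\alpha$ if $\alpha$ ends at a latent vertex, and $c'_\alpha=c_\alpha$ otherwise. By induction, every chain is equivalent to a polynomial in blocks, and every product of blocks is equivalent to a combination of chains. Multiplying the difference of two equivalent matrices by its transpose shows that, after multiplication by $\sqrt n$, they are at distance zero for $|\cdot|$. Thus normalized row-to-column polynomials in chains belong to $\HH$.

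The number of noncrossing pairings grows at most exponentially. So each such polynomial $Y$ has a compactly supported limiting singular value law, determined by its moments. Approximating $f$ by odd polynomials in $L^2$ of this law shows that $f[Y]\in\HH$. By the Lipschitz property, $\HH$ is closed under spectral expressions.

Suppose that the $X_i$ are finite combinations of row-to-column blocks. Lemma~\ref{l:products} shows that their limiting joint moments with $A$ and $B$ depend only on their Gram matrix. They agree with the moments of the Gaussian replacements, which are given by the same sum over pairings. The polynomial approximations above depend only on these moments, so inner products of spectral expressions agree as well. The Lipschitz property extends this to all $X_i\in\HH_E$.

\ref{p:proj}: We have $P=JJ^\top$ and $Q=J^\top J$. Moreover, $\sqrt nJ=\clip_1[C_0/\theta_0]$ outside an event of exponentially small probability. So $J$ is approximated by polynomials in $A$ and $B$ in every normalized Schatten $L^p$ norm with $p<\infty$. By H\"older's inequality, the argument for \ref{p:spec} also applies to $P^\perp XQ^\perp$ when $X$ is a finite combination of diagrams. This map is an orthogonal projection for each $n$, so it extends to one on $\HH$. Finally, $\E\|P^\perp GQ^\perp\|_F^2=(n-r)^2$ for an independent Gaussian matrix $G$.
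\end{proof}

\end{document}
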